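# Multiclass Potential Function Rules at Small Margins: A Cube-Root Generalization Bound with High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A potential function classifier assigns a point to the class whose training samples create the largest potential there. Teng, Chen and Dang bounded its error by a leave-one-out margin loss plus a remainder of order $1/(\alpha\sqrt\ell)$, where $\ell$ is the sample size and $\alpha$ the desired margin. The optimal inequalities for uniformly stable algorithms, obtained in 2026, reduce this remainder to $\ell^{-1/2}+(\ell\alpha)^{-1}$. We prove a margin distribution bound with remainder $\ell^{-1/2}+(\ell^2\alpha)^{-1/3}$ and polylogarithmic dependence on the confidence level. It holds for every bounded point potential function and every distribution, down to margins of order $1/\ell$. For a fixed number of classes and a fixed confidence level, the new term is optimal. A variant that does not depend on the number of classes also improves on stability by a power of $\ell$.

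*Keywords:* Multiclass classification, potential function rules, kernel rules, margin distribution, generalization bounds, algorithmic stability, threshold networks

## 1. Introduction

The potential created by a collection of electric charges is the sum of the potentials of its members. Aizerman, Braverman and Rozonoer [1] turned this principle into a method of pattern recognition. In a *potential function rule* (PFR), each training observation adds to the field of its own class, and the strongest field decides the label of a new observation. The family includes the kernel rules of nonparametric statistics [4]. This article asks how small a margin on the training data suffices to certify that a PFR generalizes.

### *1.1. Margin Bounds and Algorithmic Stability*

Margin bounds control the error of a classifier by the proportion of training points that it fails to classify decisively [15]. For multiclass PFRs with a $[0,1]$-valued point potential function, Teng, Chen and Dang [16, Theorem 4] proved that, with probability at least $1-\delta$, the error probability satisfies

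$$R(\mathcal S)\le \frac1\ell\sum_{i=1}^\ell\frac{\xi_i}{\alpha}+\frac{2}{\ell\alpha}+\Big(1+\frac4\alpha\Big)\sqrt{\frac{\ln(2/\delta)}{2\ell}}.\tag{1}$$

Here $\xi_i$ is the leave-one-out margin shortage defined in Section 2. The proof uses the fact that one observation changes the margin loss by $O(1/(\ell\alpha))$. This is uniform stability in the sense of Bousquet and Elisseeff [2].

Stability bounds were sharpened by Feldman and Vondrák [9] and by Bousquet, Klochkov and Zhivotovskiy [3]. Nguyen-Cung and Nguyen [12, Theorem 1] removed the last logarithmic factor. Applied to the centered leave-one-out losses, their inequality gives

$$R(\mathcal S)\le \frac1\ell\sum_{i=1}^\ell\frac{\xi_i}{\alpha}+C\,\frac{\ln(2/\delta)}{\ell\alpha}+C\sqrt{\frac{\ln(2/\delta)}{\ell}}.\tag{2}$$

Throughout, $C$ and $c$ denote positive absolute constants whose values may vary. Inequality (2) is the strongest form of (1) that we know from the literature. The underlying stability bound is optimal [6, 13], so any further gain must use more about PFRs.

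### *1.2. Small Margins and the Deleted Estimate*

At fixed confidence, the middle term of (2) dominates the last one when $\alpha<\ell^{-1/2}$. Such margins are common. For a bounded density on $\mathbb R^D$ and a Gaussian point potential of width $h$, the population potentials are $O(h^D)$. With the usual choice $h\asymp\ell^{-1/(D+4)}$, they are $o(\ell^{-1/2})$ as soon as $D>4$.

Without any margin, Devroye and Wagner [5] bounded the mean squared error of the leave-one-out estimate by $A/\sqrt\ell$ for a family of PFRs, with $A$ depending on the potential function and the number of classes. This yields deviations of order $\ell^{-1/4}\delta^{-1/2}$. They also showed that the order of the mean squared error cannot be improved; see [11] for a recent study of the majority rule.

### *1.3. An Overview of the Article*

We make three contributions.

- *A tail bound for threshold networks.* We bound the number of independent random signs that affine functions of those signs can predict with a margin (Theorem 1).
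- *New generalization bounds for PFRs.* We replace $(\ell\alpha)^{-1}$ by $(\ell^2\alpha)^{-1/3}$ in a margin distribution bound (Theorem 2). We then derive a bound with the same empirical loss as (1) (Theorem 3).
- *A lower bound.* A histogram rule shows that the term $(\ell^2\alpha)^{-1/3}$ is necessary (Theorem 4).

Several tools are borrowed. The reading of an exponential moment as a count of fixed points appears in [12]. There the expected count is bounded by a constant, whereas we allow many fixed points and count them geometrically. We also use ghost samples [17], random selection of coordinates [7], Pajor's lemma [14], the link between shattering and convexity [10, 14], and Esseen's Fourier method [8].

Section 2 fixes notation, and Section 3 treats threshold networks. Sections 4 and 5 give the upper and lower bounds. Section 6 concludes. All proofs are in the Appendix.

## 2. Potential Function Rules and Margin Distributions

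Let $\mathbb K=\{1,\dots,K\}$ with $K\ge2$. Let $\mathcal S=(w_1,\dots,w_\ell)$, $w_i=(\mathbf x_i,z_i)$, be an i.i.d. sample from a distribution $F$ on $\mathbb X\times\mathbb K$. Write $\mathcal S(i)$ for $\mathcal S$ without its $i$th member.

Fix a measurable point potential function $\psi:\mathbb X\times\mathbb X\to[-1,1]$. We assume no symmetry, positivity or smoothness. For a sample $\mathcal T$ and a labeled point $w=(\mathbf x,z)$, put

$$U_k(\mathbf x,\mathcal T)=\sum_{(\mathbf x',z')\in\mathcal T:\ z'=k}\psi(\mathbf x,\mathbf x'),\qquad u(w,\mathcal T)=U_z(\mathbf x,\mathcal T)-\max_{k\ne z}U_k(\mathbf x,\mathcal T).$$

The classifier is $f_{\mathcal S}(\mathbf x)=\operatorname{argmax}_kU_k(\mathbf x,\mathcal S)$, with ties broken arbitrarily. Its error is $R(\mathcal S)=\Pr_F[z\ne f_{\mathcal S}(\mathbf x)\mid\mathcal S]$.

**Definition 1 (Margin Distribution).** *The leave-one-out margins and their distribution function are*

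$$\gamma_i=\frac{u(w_i,\mathcal S(i))}{\ell-1},\qquad G(\alpha)=\frac{|\{i:\gamma_i\le\alpha\}|}{\ell}.$$

*The margin shortage is $\xi_i=\min\{\alpha,[\alpha-\gamma_i]_+\}$.*

The margin used in [16] has the same positive part as $\gamma_i$, so these $\xi_i$ are the ones in (1). Note that

$$\frac1\ell\sum_{i=1}^\ell\frac{\xi_i}\alpha=\frac1\alpha\int_0^\alpha G(a)\,da.\tag{3}$$

## 3. Potential Function Rules as Threshold Networks

Suppose that each training point of one class is chosen from two candidates by a random sign. If the other classes are held fixed, the margins within that class are affine functions of the signs. This leads to the following result.

**Theorem 1.** *Let $\varepsilon$ be uniform on $\{-1,1\}^n$, and let $v_i(\varepsilon)=a_{i0}+\sum_{l=1}^na_{il}\varepsilon_l$ for $1\le i\le n$, where $a_{i0}\in\mathbb R$ and $|a_{il}|\le1$ for $l\ge1$. Let $p\ge2$ and $m\ge100p$. With probability at least $1-2e^{-p}$,*

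$$|\{i:\varepsilon_iv_i(\varepsilon)\ge m\}|\le\frac n2+C\sqrt{np}+C\Big(\frac{n^2p^2}{m}\Big)^{1/3}\ln\Big(2+\min\Big\{p,\frac{\sqrt{np}}m\Big\}\Big).$$

The proof frees a small random set of signs and counts the ways to set them so that each is predicted with margin $m$. Two such configurations differ in at least $m$ places. If there are many of them, they shatter many sets of coordinates. Each shattered set forces a sum of independent random vectors into a small ellipsoid, which is unlikely.

## 4. Generalization Bounds for Potential Function Classifiers

The main theorem has a free parameter $\kappa$, the number of classes that its proof treats individually.

**Theorem 2.** *Fix $\delta\in(0,1)$ and an integer $1\le\kappa\le K$, and put $p=\ln(10\kappa/\delta)$. Fix $\alpha$ with $300p/\ell\le\alpha\le1$, and put*

$$\Lambda=\ln\Big(2+\min\Big\{p,\sqrt{p/(\ell\alpha^2)}\Big\}\Big).$$

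*For every $F$ and $\psi$, with probability at least $1-\delta$,*

$$R(\mathcal S)\le G(\alpha)+C\left[\sqrt{\frac{\kappa p}{\ell}}+\Lambda\Big(\frac{\kappa p^2}{\ell^2\alpha}\Big)^{1/3}+\mathbf 1\{\kappa<K\}\frac{p}{\kappa\ell\alpha}\right].\tag{4}$$

For $\kappa=K$ the last term vanishes. Since $\Lambda\le\ln(2+p)$, there is then no logarithmic factor in $\ell$. The table compares the orders of the remainders for fixed $K$ and $\delta$.

| Margin $\alpha$ | Bound (1) | Bound (2) | Bound (4) |
|---|---|---|---|
| $\ell^{-1/2}$ | $1$ | $\ell^{-1/2}$ | $\ell^{-1/2}$ |
| $\ell^{-3/4}$ | vacuous | $\ell^{-1/4}$ | $\ell^{-5/12}$ |
| $300p/\ell$ | vacuous | $1$ | $\ell^{-1/3}$ |

A gain remains for arbitrarily many classes. Put $\bar p=\ln(10\ell/\delta)$ and suppose that $300\bar p/\ell\le\alpha\le\sqrt{\bar p/\ell}$. The choice $\kappa=\min\{K,\lceil(\bar p/(\ell\alpha^2))^{1/4}\rceil\}$ has $p\le\bar p$, and (4) gives

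$$R(\mathcal S)\le G(\alpha)+C\,\frac{\ln\bar p}{\sqrt\alpha}\Big(\frac{\bar p}{\ell}\Big)^{3/4}.$$

Up to logarithms, this remainder is the geometric mean of the two terms that (2) adds.

The empirical term $G(\alpha)$ can exceed the one in (1). The next theorem restores the latter.

**Theorem 3.** *Let $p$ and $\Lambda$ be as in Theorem 2 with $\kappa=K$, and let $1200p/\ell\le\alpha\le1$. Let $\nu$ be the observed fraction of the margins $\gamma_i$ that lie in $(0,1200p/\ell]$. With probability at least $1-\delta$,*

$$R(\mathcal S)\le\frac1\ell\sum_{i=1}^\ell\frac{\xi_i}{\alpha}+\nu\,\frac{1200p}{\ell\alpha}+C\left[\sqrt{\frac{Kp}{\ell}}+\Lambda\Big(\frac{Kp^2}{\ell^2\alpha}\Big)^{1/3}\right].\tag{5}$$

Thus the stability term of (2) is charged only to observations whose margins are positive and of size $O(p/\ell)$.

To compare the two bounds, fix $K$ and put $\rho=\sqrt{p/(\ell\alpha^2)}$. The remainders of (2) and (5) have the respective orders

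$$(1+\rho)\sqrt{p/\ell}\qquad\text{and}\qquad(1+\nu\rho+\Lambda\rho^{1/3})\sqrt{p/\ell}.$$

We have $\nu\le1$ and $\Lambda\le\ln(2+\rho)$. So the second never exceeds a constant multiple of the first, at any confidence level. It is of smaller order whenever $\rho\to\infty$ and $\nu\to0$.

For classifier selection among $M$ fixed pairs $(\psi,\alpha)$, the bounds hold simultaneously after $\ln M$ is added to $p$.

## 5. Limits of Margin Distribution Bounds

**Theorem 4.** *There is $c>0$ with the following property. If $2\le p\le\ell\alpha\le c\sqrt{\ell/p}$, there is a two-class distribution on a finite set such that, for $\psi(\mathbf x,\mathbf y)=\mathbf 1\{\mathbf x=\mathbf y\}$, with probability at least $e^{-p}$ no margin lies in $(0,\alpha]$ and*

$$R(\mathcal S)\ge G(\alpha)+c\Big(\frac{p}{\ell^2\alpha}\Big)^{1/3}.$$

Empty classes may be added to this example. Hence, for fixed $K$ and fixed $\delta<e^{-2}$, the term $(\ell^2\alpha)^{-1/3}$ in (4) and (5) is optimal for margins between the orders $1/\ell$ and $1/\sqrt\ell$. For larger margins it is absorbed by the sampling term.

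The term containing $\nu$ cannot be dropped for the class of potentials considered here. Let $\ell$ be even, and let $F$ be uniform on two points $(A,1)$ and $(B,2)$. Put

$$\psi(A,A)=\psi(B,A)=-1,\qquad\psi(A,B)=-1+1/\ell,\qquad\psi(B,B)=1.$$

With probability at least $1/\sqrt{2\ell}$, each point occurs $\ell/2$ times. Then $R(\mathcal S)=1/2$, half of the margins equal $1/(2(\ell-1))$, and the rest equal $1$. For $1/\ell\le\alpha\le1$, the error exceeds (3) by more than $1/(4\ell\alpha)$. At $\delta=1/\ell$ and $\alpha=\ell^{-3/4}$, this is of larger order than the bracket in (5).

## 6. Conclusions

At small margins, PFRs generalize better than their uniform stability indicates. For a fixed number of classes and fixed confidence, the price of a small margin $\alpha$ has the exact order $(\ell^2\alpha)^{-1/3}$. The upper bound persists at exponentially small failure probabilities.

We have not determined the best power of $\ln(1/\delta)$, which lies between $1/3$ and $2/3$ up to the factor $\Lambda$, nor the best dependence on $K$. The constants in our proofs are large, so the results concern rates and do not give numerically tight certificates.

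## Appendix A.

A *$\lambda$-random subset* contains each index independently with probability $\lambda$. We use two standard facts.

- A binomial variable $X$ with mean $\mu$ satisfies $\Pr[X\ge x]\le(e\mu/x)^x$ for $x>0$.
- A family $\mathcal A\subset\{-1,1\}^I$ *shatters* $J\subset I$ if its restrictions to $J$ realize every sign pattern. Pajor's lemma [14] states that $\mathcal A$ shatters at least $|\mathcal A|$ sets, the empty set included.

Theorem 1 needs three lemmas. Write $\mathcal C(\varepsilon)=\{i:\varepsilon_iv_i(\varepsilon)\ge m\}$ and $N=|\mathcal C(\varepsilon)|$. Let $V$ be a $\lambda$-random subset of $\{1,\dots,n\}$, independent of $\varepsilon$, with $0<\lambda\le1/2$. In the first lemma the functions $v_i$ are arbitrary.

**Lemma 1.** *Suppose that certain pairs $(\varepsilon,W)$, $W\subset\{1,\dots,n\}$, are declared regular, and that shrinking $W$ preserves regularity. Suppose that for every $W$ and every choice of signs outside $W$, at most $B\ge1$ completions $\varepsilon$ have both $W\subset\mathcal C(\varepsilon)$ and $(\varepsilon,W)$ regular. Then*

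$$\Pr\Big[N>\frac n2+n\lambda+\frac{p+\ln B}{\lambda}\Big]\le e^{-p}+\Pr[(\varepsilon,V)\text{ is not regular}].$$

**Proof:** Call the threshold $N_0$, and put $V'=V\cap\mathcal C(\varepsilon)$. If $(\varepsilon,V)$ is regular, so is $(\varepsilon,V')$. Given $\varepsilon$, the set $V'$ equals a given $W\subset\mathcal C(\varepsilon)$ with probability $\lambda^{|W|}(1-\lambda)^{N-|W|}$. For each $W$, at most $B2^{n-|W|}$ sign vectors contribute regular pairs. Hence

$$\begin{aligned}\Pr[N>N_0,\ (\varepsilon,V')\text{ regular}]&\le B(1-\lambda)^{N_0}\sum_W\Big(\frac{\lambda}{2(1-\lambda)}\Big)^{|W|}\\&=B(1-\lambda)^{N_0}\Big(1+\frac\lambda{2(1-\lambda)}\Big)^n\\&\le B\exp(-\lambda N_0+n\lambda/2+n\lambda^2)=e^{-p}.\end{aligned}$$

The last inequality uses $1/(1-\lambda)\le1+2\lambda$. □

**Lemma 2.** *Let $\mathbf y=\mathbf y_0+\sum_{l\ge1}\varepsilon_l\mathbf y_l\in\mathbb R^j$, where $\sum_{l\ge1}\mathbf y_l\mathbf y_l^T$ is the identity and $\|\mathbf y_l\|_2\le r/j$ for $l\ge1$. Then $\Pr[\|\mathbf y\|_2\le r]\le(42r/\sqrt j)^j$.*

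**Proof:** Put $a=\sqrt j/r$. Let $\omega\in\mathbb R^j$ have independent coordinates with density $[1-|t|/a]_+/a$. Its characteristic function

$$\chi(\mathbf x)=\prod_{s=1}^j\Big(\frac{\sin(ax_s/2)}{ax_s/2}\Big)^2$$

is nonnegative, and is at least $2^{-j}$ when $\|\mathbf x\|_\infty\le1/a$.

Since $\|\omega\|_2\le j/r$, we have $|\langle\omega,\mathbf y_l\rangle|\le1$ for $l\ge1$. Also $|\cos t|\le e^{-t^2/2}$ on $[-1,1]$. So the probability that $\mathbf y$ lies in the axis-parallel cube with center $\mathbf x$ and side $1/a$ is at most

$$2^j\,\mathbb E\chi(\mathbf y-\mathbf x)\le2^j\,\mathbb E\prod_{l\ge1}|\cos\langle\omega,\mathbf y_l\rangle|\le2^j\,\mathbb Ee^{-\|\omega\|_2^2/2}\le(2\sqrt{2\pi}/a)^j.$$

Tile $\mathbb R^j$ with such cubes, each of diameter $r$. Those meeting the ball of radius $r$ lie in the ball of radius $2r$, whose volume is at most $(2r\sqrt{2\pi e/j})^j$. There are therefore at most $(2\sqrt{2\pi e})^j$ of them. Finally, $8\pi\sqrt e<42$. □

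Now let the $v_i$ be as in Theorem 1. For a nonempty index set $J$, put $\mathbf c_l=(a_{il})_{i\in J}$ for $0\le l\le n$. For an index set $W$, a number $d\ge1$ and $\theta\in\mathbb R^J$, define

$$\mathbf X=\mathbf c_0+\sum_{l\ge1,\ l\notin J}\varepsilon_l\mathbf c_l,\qquad h(\theta)=\max_{D\subset W\setminus J,\ |D|\le d}\ \sum_{l\in D}|\langle\theta,\mathbf c_l\rangle|.$$

Say that $J$ is *pinned by* $(\varepsilon,W,d)$ if

$$|\langle\theta,\mathbf X\rangle|+\frac m2\|\theta\|_1\le2h(\theta)\qquad\text{for all }\theta\in\mathbb R^J.\tag{A.1}$$

This property is preserved when $W$ grows, and it does not depend on $W\cap J$.

**Lemma 3.** *If $1\le j=|J|\le m/16$, then, with $C_0=5040$,*

$$\Pr[J\text{ is pinned by }(\varepsilon,V,d)]\le\big(C_0\sqrt{d\lambda/j}\big)^j.$$

**Proof:** Let $\Sigma=\sum_{l\ge1,\,l\notin J}\mathbf c_l\mathbf c_l^T$. If $\Sigma$ is singular, (A.1) fails on its kernel. So assume that it is invertible. With $W=V$, define

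$$r_V=\max_{\theta^T\Sigma\theta=1}h(\theta),\qquad\mathcal G=\{h(\theta)\ge m\|\theta\|_1/4\text{ for all }\theta\}.$$

Both depend only on $V$. Condition (A.1) implies $\mathcal G$ and $\|\Sigma^{-1/2}\mathbf X\|_2\le2r_V$.

On $\mathcal G$ we have $|\langle\theta,\mathbf c_l\rangle|\le\|\theta\|_1\le4h(\theta)/m$ for $l\ge1$. Therefore $\|\Sigma^{-1/2}\mathbf c_l\|_2\le4r_V/m\le2r_V/j$. Lemma 2, applied given $V$ with $r=2r_V$, yields

$$\Pr[J\text{ is pinned}]\le(84/\sqrt j)^j\,\mathbb E[r_V^j\mathbf 1_{\mathcal G}].\tag{A.2}$$

Fix $\theta$ with $\theta^T\Sigma\theta=1$. Put $\beta=\|\theta\|_1$, $\mu=\sqrt{d\lambda}$, and $x_l=|\langle\theta,\mathbf c_l\rangle|$ for $l\ge1$, $l\notin J$. Then $x_l\le\beta$ and $\sum x_l^2=1$. Let

$$Z=\sum_lZ_l,\qquad Z_l=x_l\,\mathbf 1\{x_l>\sqrt{\lambda/d},\ l\in V\}.$$

We have $h(\theta)\le\mu+Z$ and $\mathbb EZ\le\lambda\sqrt{d/\lambda}=\mu$. Let $\Pi$ be the sum of $Z_{l_1}\cdots Z_{l_j}$ over ordered tuples of distinct indices. By independence, $\mathbb E\Pi\le\mu^j$.

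If $\mathcal G$ holds and $h(\theta)>2\mu$, then $Z\ge h(\theta)/2\ge m\beta/8\ge2j\beta$. In that case

$$\Pi\ge Z(Z-\beta)\cdots(Z-(j-1)\beta)\ge(Z/2)^j\ge(h(\theta)/4)^j.$$

It follows that $\mathbb E[h(\theta)^j\mathbf 1_{\mathcal G}]\le(2\mu)^j+(4\mu)^j\le(6\mu)^j$.

In the norm $\sqrt{\theta^T\Sigma\theta}$, the unit sphere has a $1/2$-net of at most $5^j$ points. Since $h$ is a seminorm, $r_V$ is at most twice the maximum of $h$ on this net. Thus $\mathbb E[r_V^j\mathbf 1_{\mathcal G}]\le(60\mu)^j$. Substitute this in (A.2). □

**Proof of Theorem 1:** If $n<4p$, then $N\le n\le n/2+\sqrt{np}$. So assume $n\ge4p$, and put

$$\lambda=\min\big\{\sqrt{p/n},\ c_0(mp/n^2)^{1/3}\big\},\qquad c_0=(32eC_0)^{-2/3}.$$

*Step 1: regular pairs.* For $t=0,1,\dots$ let

$$g_t=(3/2)^t,\qquad d_t=m\,16^{g_t-1},\qquad\eta_t=2^{-g_t},\qquad q_t=8p/d_t<1.$$

Then $d_0=m$, $d_t\ge4^tm$, and $\sqrt{d_{t+1}}/d_t=4\eta_t/\sqrt m$. Define

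$$Y_t(\varepsilon,W)=\sum_{J\subset W,\ 1\le|J|\le m/16}q_t^{|J|}\,\mathbf 1\{J\text{ is pinned by }(\varepsilon,W,d_{t+1})\}.$$

Call $(\varepsilon,W)$ regular if $|W|<8\sqrt{np}$ and $Y_t(\varepsilon,W)\le\sqrt{\eta_t}\,e^{3p}$ for all $t$. Shrinking $W$ preserves regularity.

The event $J\subset V$ is independent of the event that $J$ is pinned. By Lemma 3, the bound $\binom nj\le(en/j)^j$, and the choice of $\lambda$,

$$\mathbb EY_t(\varepsilon,V)\le\sum_{j\ge1}\Big(\frac{eC_0n\lambda^{3/2}q_t\sqrt{d_{t+1}}}{j^{3/2}}\Big)^j\le\eta_t\sum_{j\ge1}\Big(\frac pj\Big)^{3j/2}\le\eta_t\Big(\sum_{j\ge1}\frac{p^j}{j!}\Big)^{3/2}\le\eta_te^{3p/2}.$$

Moreover, $\sum_t\sqrt{\eta_t}<2.4$ and $\Pr[|V|\ge8\sqrt{np}]\le e^{-8\sqrt{np}}\le e^{-16p}$. By Markov's inequality, $(\varepsilon,V)$ fails to be regular with probability at most $2.4e^{-3p/2}+e^{-16p}\le e^{-p}$.

*Step 2: local packing.* Fix $W$ and the signs outside $W$. Let $\mathcal F$ be the set of completions counted in Lemma 1, and assume that it is nonempty. Two members that differ at $i\in W$ have values of $v_i$ at least $2m$ apart. So their Hamming distance is at least $m$.

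Fix $\varepsilon\in\mathcal F$ and $t$. Let $\mathcal A\subset\mathcal F$ have pairwise distances at least $d_t$, and let its members lie at distance less than $d_{t+1}$ from $\varepsilon$. We claim that

$$|\mathcal A|\le1+2\sqrt{\eta_t}\,e^{3p}.\tag{A.3}$$

The right side is less than $\lfloor e^{4p}\rfloor$. By passing to a subfamily, it suffices to prove (A.3) when $|\mathcal A|\le e^{4p}$.

Suppose that $\mathcal A$ shatters a nonempty $J\subset W$. Then $|J|\le\log_2|\mathcal A|\le6p\le m/16$. Given $\theta\in\mathbb R^J$, choose $\varepsilon'\in\mathcal A$ with $\varepsilon'_i\theta_i=|\theta_i|$ on $J$. Since $J\subset\mathcal C(\varepsilon')$,

$$m\|\theta\|_1\le\sum_{i\in J}\theta_iv_i(\varepsilon')\le\langle\theta,\mathbf X\rangle+|J|\,\|\theta\|_1+2h(\theta),$$

where $\mathbf X$ and $h$ are formed from $(\varepsilon,W,d_{t+1})$. The middle term on the right accounts for the columns in $J$. The last term accounts for the other columns at which $\varepsilon'$ and $\varepsilon$ differ. Using both $\theta$ and $-\theta$ gives (A.1), so $J$ is pinned.

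Now let $I$ be a $q_t$-random subset of $W$. Some two members of $\mathcal A$ agree on $I$ with probability at most $\binom{|\mathcal A|}2e^{-q_td_t}\le1/2$. When no two agree, Pajor's lemma gives at least $|\mathcal A|-1$ nonempty shattered subsets of $I$. Taking expectations over $I$,

$$\frac{|\mathcal A|-1}2\le\sum_{J\ne\emptyset\text{ shattered by }\mathcal A}q_t^{|J|}\le Y_t(\varepsilon,W).$$

Since $(\varepsilon,W)$ is regular, this proves (A.3).

*Step 3: combining the scales.* Let $B_t$ be the largest number of members of $\mathcal F$ in an open ball of radius $d_t$ centered in $\mathcal F$. Then $B_0=1$, and $B_t=|\mathcal F|$ for large $t$.

Take a maximal family $\mathcal A$ as in Step 2. The open balls of radius $d_t$ about its members cover the part of $\mathcal F$ at distance less than $d_{t+1}$ from $\varepsilon$. Hence $B_{t+1}\le e^{4p}B_t$.

If $g_t\ge10p$, then (A.3) forces $|\mathcal A|=1$. If $d_t\ge8\sqrt{np}$, the same follows from $|W|<d_t$. In either case $B_{t+1}=B_t$. Therefore $|\mathcal F|\le e^{4pT}$, where

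$$T=|\{t:g_t<10p,\ d_t<8\sqrt{np}\}|\le C\ln\big(2+\min\{p,\sqrt{np}/m\}\big).$$

By Lemma 1, with probability at least $1-2e^{-p}$,

$$N\le\frac n2+\sqrt{np}+(1+4T)\Big[\sqrt{np}+\frac1{c_0}\Big(\frac{n^2p^2}m\Big)^{1/3}\Big].$$

If $T\ge1$, then $m<8\sqrt{np}$, and so $\sqrt{np}\le2(n^2p^2/m)^{1/3}$. The theorem follows. □

**Proof of Theorem 2:** Let $P_k=\Pr[z=k]$. Make each of the $\kappa$ most probable classes a block. If $\kappa<K$, put the other classes in one residual block; each of them has $P_k\le1/\kappa$. Let $\pi_b$ be the probability of block $b$, let $I_b$ be the set of sample indices in it, and let $\ell_b=|I_b|$.

*Step 1: a ghost sample.* Given $\mathcal S$, draw $w_1',\dots,w_\ell'$ independently, with $w_i'$ drawn from $F$ conditioned on the block of $w_i$. Put

$$H=|\{i:u(w_i',\mathcal S)\le0\}|,\qquad R_b=\Pr[u(w,\mathcal S)\le0\mid\mathcal S,\ w\text{ in block }b].$$

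Blocks of probability zero are ignored. We have $R(\mathcal S)\le\sum_b\pi_bR_b$ and $\mathbb E[H\mid\mathcal S]=\sum_b\ell_bR_b$.

The sum $\sum_b(\pi_b-\ell_b/\ell)R_b$ is at most the maximum of $\sum_{b\in\mathcal B}(\pi_b-\ell_b/\ell)$ over sets $\mathcal B$ of blocks. Apply Hoeffding's inequality to each of these at most $2^{\kappa+1}$ sets, and to $H$ given $\mathcal S$. With probability at least $1-2e^{-p}$,

$$R(\mathcal S)\le H/\ell+2\sqrt{\kappa p/\ell}.\tag{A.4}$$

*Step 2: random signs.* The pairs $(w_i,w_i')$ are i.i.d., and the two members of each pair are exchangeable. We may therefore draw pairs $(w_i^+,w_i^-)$ with this law, draw independent uniform signs $\varepsilon_i$, and set $w_i=w_i^{\varepsilon_i}$ and $w_i'=w_i^{-\varepsilon_i}$.

Put $m=((\ell-1)\alpha-1)/2$, so that $m\ge\ell\alpha/3\ge100p$. Define

$$v_i^\pm(\varepsilon)=\pm\big[u(w_i^\pm,\mathcal S(i))-m-1\big],\qquad N_b^\pm=|\{i\in I_b:\varepsilon_iv_i^\pm(\varepsilon)\ge m\}|.$$

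If $\gamma_i>\alpha$, then $u(w_i,\mathcal S(i))>2m+1$, and so $\varepsilon_iv_i^{\varepsilon_i}\ge m$. If $u(w_i',\mathcal S)\le0$, then $u(w_i',\mathcal S(i))\le1$, and so $\varepsilon_iv_i^{-\varepsilon_i}\ge m$. Hence $H+\ell(1-G(\alpha))\le\sum_b(N_b^++N_b^-)$, that is,

$$H-\ell G(\alpha)\le\sum_b\big[(N_b^+-\ell_b/2)+(N_b^--\ell_b/2)\big].\tag{A.5}$$

To bound $N_b^\pm$, we condition on all pairs and on the signs outside $I_b$.

*Step 3: the individual classes.* In these blocks the rival potentials are fixed by the conditioning. So for $i\in I_b$, the function $v_i^\pm$ is affine in the remaining signs. Its coefficients are zero or half-differences of two values of $\psi$, and thus lie in $[-1,1]$.

Apply Theorem 1 to each of these blocks and to both superscripts. By concavity, $\sum_b\sqrt{\ell_b}\le\sqrt{\kappa\ell}$ and $\sum_b\ell_b^{2/3}\le\kappa^{1/3}\ell^{2/3}$. Except with probability $4\kappa e^{-p}$, these blocks contribute to (A.5) at most

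$$C\sqrt{\kappa\ell p}+C\Lambda(\kappa\ell^2p^2/m)^{1/3}.$$

*Step 4: the residual block.* Apply Lemma 1 with $\lambda=\min\{\sqrt{p/\ell},\ \kappa m/(30\ell)\}\le1/2$. Call $(\varepsilon,W)$ regular if each class occurs in fewer than $m/2$ of the pairs indexed by $W$.

For a regular pair, changing signs within $W$ changes each class potential by less than $m$. It therefore changes each $v_i^\pm$ by less than $2m$. So there cannot be two admissible completions, and $B=1$.

Unconditionally, the number of pairs indexed by $V$ that contain class $k$ is binomial with mean at most $2\ell\lambda P_k$. Since $4e^2<30$ and $\kappa P_k\le1$, it reaches $m/2$ with probability at most

$$(\kappa P_k/e)^{m/2}\le\kappa P_ke^{-m/2}.$$

Summing over the residual classes, regularity fails with probability at most $\kappa e^{-m/2}\le e^{-p}$. Except with probability $4e^{-p}$, this block therefore contributes to (A.5) at most

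$$2(\ell\lambda+p/\lambda)\le4\sqrt{\ell p}+60\ell p/(\kappa m).$$

Combine these bounds with (A.4), (A.5) and $m\ge\ell\alpha/3$ to obtain (4). The total failure probability is at most $(4\kappa+6)e^{-p}\le\delta$. □

**Proof of Theorem 3:** Let $\Delta$ be the bracket in (5). Put $\alpha_*=1200p/\ell$ and $\alpha_s=2^{-s}\alpha$. Let $s_*\ge1$ be the integer with $\alpha_{s_*}<\alpha_*\le2\alpha_{s_*}$. For $1\le s\le s_*$, set

$$p_s=p+1+\min\{s,\ s_*+1-s\},\qquad\delta_s=\delta e^{p-p_s}.$$

Then $\sum_s\delta_s<\delta$ and $p_s\le(s+1)p$. Also $\ell\alpha_s\ge600p\,2^{s_*-s}\ge300p_s$.

Apply Theorem 2 with $\kappa=K$ to each $(\alpha_s,\delta_s)$. The corresponding logarithmic factor is at most $C(s+1)\Lambda$. So with probability at least $1-\delta$, for all $s\le s_*$,

$$R(\mathcal S)\le G(\alpha_s)+C(s+1)^22^{s/3}\Delta\le G(\alpha_s)+C2^{s/2}\Delta.$$

Given $a\in(0,\alpha]$, choose $s\le s_*$ with $\alpha_s<\max\{a,\alpha_*\}\le2\alpha_s$. Then $2^s\le2\alpha/a$. Since $G$ is nondecreasing,

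$$R(\mathcal S)\le G(a)+\nu\,\mathbf 1\{a<\alpha_*\}+C\sqrt{\alpha/a}\,\Delta.$$

Average over $a\in(0,\alpha]$ and use (3). □

**Proof of Theorem 4:** Put

$$m=\ell\alpha,\qquad c_1=10^{-3},\qquad Q=\lfloor c_1(p^2\ell/m^2)^{1/3}\rfloor,\qquad s=\ell/Q.$$

If $c$ is small enough, the hypotheses give $Q\ge1$ and

$$Qm/\sqrt s\le c_1^{3/2}p,\qquad m^2/s\le c_1.$$

In particular, $s\ge4000$ and $Q/s\le c_1^{3/2}$.

Let $\mathbf x$ be uniform on $Q$ points, and let its label be an independent fair coin. Then $R(\mathcal S)=1/2$. By Chebyshev's inequality, every point occurs at least $s/2$ times with probability at least $1-4Q/s\ge3/4$. Condition on any such vector of counts.

Let $D_k$ be the absolute difference of the two label counts at point $k$. These variables are independent. The largest atom of a sum of $n$ random signs is at most $n^{-1/2}$, so

$$\Pr[D_k\le y]\le(y+1)\sqrt{2/s}\qquad(y\ge0).$$

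Thus $\Pr[D_k\le m+1]\le3m/\sqrt s<1/2$. The event $\mathcal E=\{D_k>m+1\text{ for all }k\}$ has probability at least $\exp(-6Qm/\sqrt s)\ge e^{-p/4}$.

Conditioning on $\mathcal E$ makes each $D_k$ stochastically larger, so $\Pr[D_k\le\sqrt s/20\mid\mathcal E]\le1/8$. By Markov's inequality, with conditional probability at least $3/4$, at least half of the $D_k$ exceed $\sqrt s/20$.

On $\mathcal E$, an observation with the majority label at its point has margin $(D_k-1)/(\ell-1)>\alpha$. Every other observation has a negative margin. Consequently, with probability at least $\frac9{16}e^{-p/4}\ge e^{-p}$, no margin lies in $(0,\alpha]$ and

$$R(\mathcal S)-G(\alpha)=\frac1{2\ell}\sum_{k=1}^QD_k\ge\frac1{80\sqrt s}\ge\frac{\sqrt{c_1/2}}{80}\Big(\frac p{\ell m}\Big)^{1/3}.$$

This is the claim. □

## References

[1] M. A. Aizerman, E. M. Braverman, and L. I. Rozonoer, "Theoretical Foundations of the Potential Function Method in Pattern Recognition Learning," *Automation and Remote Control*, vol. 25, 1964.

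[2] O. Bousquet and A. Elisseeff, "Stability and Generalization," *Journal of Machine Learning Research*, vol. 2, pp. 499–526, 2002.

[3] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper Bounds for Uniformly Stable Algorithms," *Proc. Conference on Learning Theory*, 2020.

[4] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[5] L. Devroye and T. J. Wagner, "Distribution-Free Performance Bounds for Potential Function Rules," *IEEE Transactions on Information Theory*, vol. 25, no. 5, pp. 601–604, 1979.

[6] P. Dewasurendra, "The Sharp Tail of Uniform Stability," arXiv:2608.24098, 2026.

[7] R. M. Dudley, "Central Limit Theorems for Empirical Measures," *The Annals of Probability*, vol. 6, no. 6, pp. 899–929, 1978.

[8] C. G. Esseen, "On the Kolmogorov–Rogozin Inequality for the Concentration Function," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 5, pp. 210–216, 1966.

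[9] V. Feldman and J. Vondrák, "High Probability Generalization Bounds for Uniformly Stable Algorithms with Nearly Optimal Rate," *Proc. Conference on Learning Theory*, 2019.

[10] S. Mendelson and R. Vershynin, "Entropy and the Combinatorial Dimension," *Inventiones Mathematicae*, vol. 152, pp. 37–55, 2003.

[11] I. Nachum, R. Urbanke, and T. Weinberger, "Minimax Limits of k-Fold Cross-Validation via Majority," arXiv:2605.25859, 2026.

[12] T. Nguyen-Cung and B. T. Nguyen, "Logarithmic-Free Moment and Generalization Bounds for Uniformly Stable Algorithms," arXiv:2608.09870, 2026.

[13] T. Nguyen-Cung and B. T. Nguyen, "Algorithmic Stability I: Concentration in Hilbert Space," arXiv:2611.39677, 2026.

[14] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, 1985.

[15] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the Margin: A New Explanation for the Effectiveness of Voting Methods," *The Annals of Statistics*, vol. 26, no. 5, pp. 1651–1686, 1998.

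[16] F. Teng, Y. Chen, and X. Dang, "Multiclass Classification with Potential Function Rules: Margin Distribution and Generalization," *Pattern Recognition*, vol. 45, 2012.

[17] V. N. Vapnik and A. Ya. Chervonenkis, "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," *Theory of Probability and Its Applications*, vol. 16, no. 2, pp. 264–280, 1971.
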